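\documentclass[a4paper,10pt,pre,onecolumn]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem*{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\B}{\mathsf B}
\newcommand{\W}{\mathsf W}
\newcommand{\X}{\mathsf X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{On Euclidean matching in one dimension: a short proof of the Brownian bridge limit, correlation functions and minimax cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We match $N$ independent uniform points to a regular grid, on the interval or on the circumference, minimising the $\ell^p$ norm of the displacements for $1<p\le\infty$. For $p=\infty$ the matching is selected as a limit of those at finite $p$. We give a short, self-contained proof of the result of Caracciolo and Sicuro that the rescaled displacement field tends to a Brownian bridge, recentred in the periodic case, and we recover their displacement correlation function and minimax costs. The convergence holds in the supremum norm, with all moments, uniformly in $p$. The correlation function follows from rotation invariance and the parallelogram identity, with no use of the joint law of the bridge and its extremes.
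\end{abstract}
\maketitle

\section{Introduction}

Take two sets of $N$ points and a weight for each pair made of one point from each set. The bipartite matching problem asks for the pairing of least cost. A given instance can be solved in polynomial time \cite{Kuhn}, and random instances are well understood when the weights are independent \cite{MP,Aldous}. In the \emph{Euclidean} problem the weights come from the distances between random points, and so they are correlated. Its \emph{minimax} version, in which only the longest edge counts, has been studied in two dimensions in Refs.~\cite{LS,COPW}.

We deal with the one dimensional \emph{grid-Poisson} problem. The first set is the grid $x_i=\frac{2i-1}{2N}$, $i=1,\dots,N$. The second, $y_1<\dots<y_N$, consists of $N$ independent uniform points of $[0,1]$ put in order. A permutation $\sigma$ moves $y_i$ by $d_i=x_{\sigma(i)}-y_i$ when the boundary conditions are open (\textsc{obc}). When they are periodic (\textsc{pbc}), $d_i$ is the representative of this number modulo $1$ with least absolute value. The cost is
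\begin{equation}
E_p[\sigma]=\Big(\frac1N\sum_{i=1}^N|d_i|^p\Big)^{1/p}\quad(1<p<\infty),\qquad E_\infty[\sigma]=\max_i|d_i|.
\end{equation}
The minimiser of $E_\infty$ is in general far from unique. We select a permutation that is optimal for arbitrarily large finite $p$. One exists because there are finitely many permutations, and it minimises $E_\infty$ because $E_p\to E_\infty$. The \emph{displacement field} of the optimal matching is the step function
\begin{equation}
m_p(t)=\sqrt N\,d_i\qquad\text{for }\ \frac{i-1}N\le t<\frac iN .
\end{equation}
Writing $\norm{\cdot}_p$ for the norm of $L^p[0,1]$, the rescaled optimal cost is $\epsilon_p=\sqrt N\min_\sigma E_p[\sigma]=\norm{m_p}_p$.

Let $\W$ be a standard Wiener process, and $\B(t)=\W(t)-t\W(1)$, $t\in[0,1]$, its bridge. \emph{For both boundary conditions, $m_p$ and $\B$ are extended with period $1$.} Brackets denote expectation, a bar denotes the integral over $t\in[0,1]$, and
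\begin{equation}
\phi(\tau)=\frac{\tau(1-\tau)}2,\qquad 0\le\tau\le1 .
\end{equation}
Put $\lambda_p=0$ for \textsc{obc}. For \textsc{pbc}, let $\lambda_p$ be the minimiser of $\lambda\mapsto\norm{\B+\lambda}_p$. We prove the main result of Caracciolo and Sicuro \cite{CS} in the following form.

\begin{theorem}
Let $1<p\le\infty$, with either boundary condition.

\emph{(i) Equivalence.} For each $N$ the random points can be constructed from $\W$ so that
\begin{equation}\label{main}
\norm{m_p-(\B+\lambda_p)}_\infty\le\Delta_N ,
\end{equation}
where the random variable $\Delta_N$ does not depend on $p$ and all its moments tend to $0$ as $N\to\infty$. In particular, $\epsilon_p\to\norm{\B+\lambda_p}_p$ in law and with all moments.

\emph{(ii) Correlation function.} Uniformly in $\tau\in[0,1]$,
\begin{equation}\label{corr}
\lim_{N\to\infty}\overline{\av{m_p(t)m_p(t+\tau)}}=c_p-\phi(\tau).
\end{equation}
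For \textsc{obc}, $c_p=\frac16$. For \textsc{pbc} the bar may be dropped, $c_p=\av{\lambda_p^2}$, and
\begin{equation}
c_2=\frac1{12},\qquad c_\infty=\frac{2-\zeta(2)}4 .
\end{equation}

\emph{(iii) Cost.} For \textsc{obc} and finite $p$, $\av{\epsilon_p^p}\to2^{-p/2}\,\Gamma(\frac p2+1)/(p+1)$. For \textsc{pbc}, $\av{\epsilon_2^2}\to\frac1{12}$. The minimax cost satisfies, for $u>0$,
\begin{align}
\text{\textsc{obc}:}\quad&\Pr(\epsilon_\infty<u)\to\sum_{k\in\Z}(-1)^k\e^{-2k^2u^2},&
\av{\epsilon_\infty}&\to\sqrt{\frac\pi2}\ln2,&
\operatorname{Var}\epsilon_\infty&\to\frac{\pi^2}{12}-\frac\pi2\ln^22,\label{mmo}\\
\text{\textsc{pbc}:}\quad&\Pr(2\epsilon_\infty<u)\to\sum_{k\in\Z}(1-4k^2u^2)\e^{-2k^2u^2},&
\av{\epsilon_\infty}&\to\frac12\sqrt{\frac\pi2},&
\operatorname{Var}\epsilon_\infty&\to\frac{\pi^2-3\pi}{24}.\label{mmp}
\end{align}
The value $c_\infty$ and the limits \eqref{mmo}, \eqref{mmp} are also obtained from finite $p$, letting $N\to\infty$ first and then $p\to\infty$.
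\end{theorem}

The interval, and the circumference with $p=2$, were first treated by Boniolo, Caracciolo and Sportiello \cite{BCS}. They proved that the optimal matching on the circumference is cyclic by checking $72$ patterns on a computer. Ref.~\cite{CS} builds on this fact, identifies the bridge through its finite dimensional distributions, and obtains $c_\infty$ by integrating against the joint laws of $(\B(t),\sup\B)$ and $(\sup\B,\inf\B)$. Ref.~\cite{CDS} also relies on the cyclic structure from Ref.~\cite{BCS}, and quotes Donsker's theorem for the convergence. Proofs of the cyclic structure that need no computer come from transport theory, by cutting the circle \cite{DRG} or by lifting general measures to the line \cite{DSS}. Graham \cite{Graham} used the latter to compute the transport cost to the uniform measure. A limit theorem for the cost at $p=1$ is in Ref.~\cite{HKM}.

Our proof rests on the fact that \emph{the boundary condition and the exponent only add a constant to the field}. We borrow the lift from Ref.~\cite{DSS}, but apply it to permutations, for which one exchange of neighbours suffices. The constant depends on the field in a Lipschitz way, which gives the limit for all $p$ at once. It cancels from increments, which gives the term $-\phi(\tau)$. Finally, a rotation reduces $c_\infty$ to the parallelogram identity. We have not found this derivation of the correlation function in the literature. The two probabilistic inputs are classical in method, and both are proved in the appendices from the strong Markov property, Wald's identities and Doob's inequality. Two side formulas of Ref.~\cite{CS} are left out of the theorem, for reasons given in Section~\ref{general}.

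\section{Cost and correlations on the interval}\label{interval}

If $x<x'$, $y<y'$ and $1<p<\infty$, then
\begin{equation}\label{swap}
|x-y|^p+|x'-y'|^p<|x'-y|^p+|x-y'|^p .
\end{equation}
This is strict convexity: the two differences on the left lie strictly between the two on the right, and have the same sum. An optimal permutation therefore has no inversion, and it is the identity. By our convention the same holds for $p=\infty$. Thus $m_p=m$ for all $p$, where
\begin{equation}
m(t)=\sqrt N\,(x_i-y_i)\qquad\text{for }\ \frac{i-1}N\le t<\frac iN .
\end{equation}
In Appendix~\ref{coupling} we construct the points $y_i$ from $\W$ in such a way that
\begin{equation}\label{DN}
D_N:=\norm{m-\B}_\infty\quad\text{satisfies}\quad\av{D_N^q}\to0\quad\text{for every finite }q\ge1 .
\end{equation}
This gives \eqref{main} for \textsc{obc}, with any $\Delta_N\ge D_N$. Since $\norm{\B}_\infty$ has all moments, we may replace $m$ by $\B$ in the limits of costs and correlations.

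We compute the correlation function in a form that will also serve for \textsc{pbc}. The increment of $\B$ over an interval of length $\tau$ inside $[0,1]$ has variance $2\phi(\tau)$. As $\B$ is periodic and $\phi(1-\tau)=\phi(\tau)$,
\begin{equation}\label{incr}
\av{[\B(t+\tau)-\B(t)]^2}=2\phi(\tau)\qquad\text{for every real }t .
\end{equation}
Let $\X=\B+\lambda$, where $\lambda$ is any square integrable random variable, possibly depending on $\B$. Then $\X$ has the same increments as $\B$. The identity $2uv=u^2+v^2-(u-v)^2$ and periodicity give
\begin{equation}\label{polar}
\overline{\av{\X(t)\X(t+\tau)}}=\overline{\av{\X(t)^2}}-\phi(\tau).
\end{equation}
With $\lambda=0$ this is \eqref{corr}, with $c_p=\int_0^1t(1-t)\dd t=\frac16$.

For the cost, $\B(t)$ is centred Gaussian with variance $t(1-t)$. The Beta integral and the duplication formula give
\begin{equation}
\av{\epsilon_p^p}\to\int_0^1\av{|\B(t)|^p}\dd t=\frac{\Gamma\big(\frac{p+1}2\big)}{\sqrt\pi}\int_0^1[2t(1-t)]^{p/2}\dd t=\frac{\Gamma\big(\frac p2+1\big)}{2^{p/2}(p+1)} .
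\end{equation}
Lastly $\epsilon_\infty\to\norm{\B}_\infty$, and \eqref{mmo} follows from eq.~\eqref{kolm} in Appendix~\ref{laws}.

\section{Cost and correlations on the circumference}\label{circle}

Extend the points to all integer indices by $x_{i+N}=x_i+1$ and $y_{i+N}=y_i+1$. Call a \emph{lift} any bijection $f\colon\Z\to\Z$ with $f(i+N)=f(i)+N$. For finite $p$, assign to it the cost $\sum_i|x_{f(i)}-y_i|^p$, summed over any $N$ consecutive indices. A lift is a matching on the circumference together with a choice of path for each pair, and shortest paths are the cheapest choice. Hence an optimal matching, with its shortest paths, is a lift $f$ of minimal cost.

If $f(i)>f(i+1)$ for some $i$, exchange the values of $f$ at $i+jN$ and $i+1+jN$ for every $j\in\Z$. The result is a lift, and it is cheaper by \eqref{swap}. So $f$ is an increasing bijection of $\Z$, that is, $f(i)=i+s$ for an integer $s$. Since $x_{i+s}=x_i+s/N$ and every shift is a lift,
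\begin{equation}\label{shift}
m_p=m+\frac s{\sqrt N},\qquad\text{where $s$ minimises }\norm{m+s/\sqrt N}_p\text{ over }\Z .
\end{equation}
This also holds for $p=\infty$. The selected matching is a shift because it is optimal for some finite $p$, and no other shift does better because it is minimax.

For a step or continuous function $g$, let $\Lambda_p(g)$ be the unique minimiser of the convex function $\lambda\mapsto\norm{g+\lambda}_p$, so that $\lambda_p=\Lambda_p(\B)$. For finite $p$ it is the zero of the strictly increasing function $\lambda\mapsto\int_0^1\sgn(g+\lambda)|g+\lambda|^{p-1}\dd t$. For $p=\infty$ it is $-\frac12(\sup g+\inf g)$. In both cases $\Lambda_p(g)$ can only decrease when $g$ increases, and $\Lambda_p(g+c)=\Lambda_p(g)-c$ for a constant $c$. As in Ref.~\cite{CT}, apply these two properties to $h-\norm{g-h}_\infty\le g\le h+\norm{g-h}_\infty$ to get
\begin{equation}\label{lip}
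|\Lambda_p(g)-\Lambda_p(h)|\le\norm{g-h}_\infty .
\end{equation}
In particular $|\lambda_p|\le\norm{\B}_\infty$. By convexity, the lattice minimiser $s/\sqrt N$ in \eqref{shift} lies within one lattice step $1/\sqrt N$ of $\Lambda_p(m)$. Therefore
\begin{equation}
\norm{m_p-(\B+\lambda_p)}_\infty\le2D_N+\frac1{\sqrt N}=:\Delta_N ,
\end{equation}
which completes the proof of (i). Eq.~\eqref{corr} now follows from \eqref{polar} with $\lambda=\lambda_p$.

To find $c_p$ we use the rotation invariance familiar from the statistics of Kuiper and Watson \cite{Kuiper,Watson}. Fix $t$ and set $\B_t(u)=\B(t+u)-\B(t)$. This centred Gaussian process vanishes at $u=0$ and satisfies \eqref{incr}, so it is again a bridge. Norms are unchanged by rotation, so $\Lambda_p(\B_t)=\lambda_p+\B(t)$, and
\begin{equation}
\B(t+\cdot)+\lambda_p=\B_t+\Lambda_p(\B_t)\quad\text{has the same law as}\quad\B+\lambda_p .
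\end{equation}
The limit field is thus stationary. We may drop the bar and evaluate the variance at $t=0$, where $\B$ vanishes:
\begin{equation}
c_p=\av{\lambda_p^2}.
\end{equation}

For $p=2$ the field $\B+\lambda_2$ has zero integral. Integrating \eqref{polar} over $\tau$ gives $c_2=\int_0^1\phi=\frac1{12}$, which is also the limit of $\av{\epsilon_2^2}=\overline{\av{m_2^2}}$.

For $p=\infty$ write $a=\sup\B$, $b=-\inf\B$, and let $\xi=a+b$ be the range of the bridge. Then $\lambda_\infty=\frac12(b-a)$. Appendix~\ref{laws} gives $\av{a^2}=\av{b^2}=\frac12$ and $\av{\xi^2}=\zeta(2)$, so the parallelogram identity yields
\begin{equation}
c_\infty=\frac{\av{(a-b)^2}}4=\frac{2\av{a^2}+2\av{b^2}-\av{\xi^2}}4=\frac{2-\zeta(2)}4 .
\end{equation}
Moreover $\epsilon_\infty\to\norm{\B+\lambda_\infty}_\infty=\xi/2$, and \eqref{mmp} follows from eq.~\eqref{kuiper}.

It remains to let $p\to\infty$ after $N\to\infty$. For $1\le r\le p$,
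\begin{equation}
\norm{\B+\lambda_p}_r\le\norm{\B+\lambda_p}_p\le\norm{\B+\lambda_\infty}_\infty .
\end{equation}
Any limit point of the bounded family $\lambda_p$ therefore minimises $\norm{\B+\lambda}_\infty$. Hence $\lambda_p\to\lambda_\infty$ and $\norm{\B+\lambda_p}_p\to\norm{\B+\lambda_\infty}_\infty$ for every path, as is also true for \textsc{obc}. All these quantities are bounded by $\norm{\B}_\infty$, so their moments converge too. The theorem is proved.

\section{General remarks: finite size and universality}\label{general}

The shape of the correlation function can be seen at finite $N$. Let $\tau=k/N$ with $1\le k<N$. For both boundary conditions and every $p\in(1,\infty]$, the increment $m_p(t+\tau)-m_p(t)$ equals $\sqrt N\,[\tau-(y_{i+k}-y_i)]$ on the $i$th step. Averaging over $t$ amounts to choosing one of the random points uniformly. Seen from that point, the other $N-1$ are independent and uniform on the circumference. The $k$th of them has mean position $\tau$ and variance $\tau(1-\tau)/(N+1)$. The argument that gave \eqref{polar} now gives the exact formula
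\begin{equation}\label{finite}
\overline{\av{m_p(t)m_p(t+\tau)}}=\overline{\av{m_p(t)^2}}-\frac N{N+1}\,\phi(\tau).
\end{equation}
Stretch the domain to length $N$, which multiplies \eqref{finite} by $N$. The correlation at integer distance $k$ is then its value at distance $0$ minus $\frac N{N+1}\,\frac k2\big(1-\frac kN\big)$. This proves the universality of the finite part $-k/2$ put forward in Ref.~\cite{CS}.

We have labelled displacements by the rank of the random point. One may instead use its position, or the position of its partner on the grid. By \eqref{main}, this changes the argument of the field by an amount that tends to $0$ uniformly, in probability. The limit field is uniformly continuous and bounded by $2\norm{\B}_\infty$, so \eqref{main} and \eqref{corr} remain valid, with a different $\Delta_N$.

The limit field is Gaussian for \textsc{obc}, and for \textsc{pbc} with $p=2$. In these cases, at points where its variance is positive, \eqref{main} gives $\av{\sgn m_p(s)\sgn m_p(t)}\to\frac2\pi\arcsin\rho$ by Sheppard's formula for a Gaussian pair with correlation coefficient $\rho$. Here $\rho^2=s(1-t)/[t(1-s)]$ with $\rho>0$ for \textsc{obc}, and $\rho=1-12\phi(t-s)$ for \textsc{pbc}, when $0<s<t<1$. These are the sign correlations of Ref.~\cite{BCS}.

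Ref.~\cite{CS} extends the periodic sign formula to other $p$ on the ground that the field remains Gaussian. We do not claim that extension, because the premise fails at $p=\infty$. Indeed $|\lambda_\infty|\le\frac12\max(a,b)$ gives $\Pr(|\lambda_\infty|>u)\le2\e^{-8u^2}$. A Gaussian variable with this tail has variance at most $\frac1{16}$, whereas $c_\infty>\frac1{16}$. We also omit the formula given there for the variance of $\epsilon_p^p$ with \textsc{obc}. At $p=2$ it returns $\frac{13}{180}$, whereas (i) gives $2\iint(\min(s,t)-st)^2\dd s\dd t=\frac1{45}$.

\section{Conclusions}

For $1<p\le\infty$, the optimal displacement field on the circumference is the field on the interval plus a constant. The Brownian limit, the universal term $-\phi(\tau)$ and the minimax costs all follow from this. On the circumference, the exponent enters the correlation function only through the second moment $c_p=\av{\lambda_p^2}$ of the limiting constant. As in Ref.~\cite{CS}, we have evaluated it in closed form only for $p=2$ and $p=\infty$.

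\appendix
\section{Construction of the random points from a Wiener process}\label{coupling}

We prove \eqref{DN}. The method is Skorokhod's embedding of exponential spacings, used for empirical distributions by Breiman \cite{Breiman}. The stopping time, and the exponential law that it produces, are those of Taylor \cite{Taylor}; see also Ref.~\cite{AY}.

Put $n=N+1$, $\delta=n^{-1/2}$ and $T_0=0$. Let $T_k$ be the first time after $T_{k-1}$ at which $\W$ exceeds by $\delta$ its minimum since $T_{k-1}$. Write this minimum as $\W(T_{k-1})-\delta\eta_k$, so that
\begin{equation}
\W(T_k)=\delta\,(k-S_k),\qquad S_k=\eta_1+\dots+\eta_k .
\end{equation}
We have $T_1\le j\delta^2$ as soon as $\W$ gains $\delta$ over one of the first $j$ consecutive intervals of length $\delta^2$. Hence $nT_1$ has an exponentially decaying tail. By the strong Markov property and scaling, the pairs $(\eta_k,n(T_k-T_{k-1}))$ are independent, with a common law that does not depend on $n$.

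The event $\eta_1\ge u$ says that $\W$ reaches $-\delta u$ before $T_1$. At that moment $\W$ is at its running minimum, so the construction starts afresh and $\Pr(\eta_1\ge u+v)=\Pr(\eta_1\ge u)\Pr(\eta_1\ge v)$. Wald's identity $\av{\W(T_1)}=0$ gives $\av{\eta_1}=1$. Thus $\eta_1$ is exponential with mean $1$, and Wald's second identity gives $\av{T_1}=\av{\W(T_1)^2}=1/n$.

Define $y_k=S_k/S_n$. The vector $(y_1,\dots,y_N,S_n)$ has density $s^N\e^{-s}$ on $\{0<y_1<\dots<y_N<1,\ s>0\}$. So the $y_k$ form an ordered uniform sample, independent of $S_n$. With $z_k=\sqrt n\,(k/n-y_k)$ we have the exact identity
\begin{equation}\label{exact}
\frac{S_n}n\,z_k=\W(T_k)-\frac kn\,\W(T_n).
\end{equation}

The martingale $T_k-k/n$, $k\le n$, has final variance $O(1/n)$. By Doob's inequality, $\max_k|T_k-k/n|\to0$ in probability. Also $S_n/n\to1$ in probability, and $\W$ is uniformly continuous on $[0,2]$. Hence \eqref{exact} gives $\max_k|z_k-\B(k/n)|\to0$ in probability. On the $k$th step of $m$ we have $|t-k/n|\le1/N$ and $|m(t)-\sqrt{N/n}\,z_k|\le1/\sqrt N$. Therefore $D_N\to0$ in probability.

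To pass to moments, let $q\ge2$ be even. In \eqref{exact} the factor $S_n/n$ is independent of the $z_k$, and $\av{(S_n/n)^q}\ge1$. By Doob's inequality,
\begin{equation}
\av{\max_kz_k^q}\le2^q\av{\max_k\W(T_k)^q}\le\frac{4^q}{n^{q/2}}\av{\Big(\sum_{k=1}^n(1-\eta_k)\Big)^q}.
\end{equation}
When the last power is expanded, every term in which some index occurs exactly once has mean zero. Only $O(n^{q/2})$ terms remain, so the right-hand side is bounded in $n$. Doob's inequality also shows that $\norm{\B}_\infty\le2\sup_{[0,1]}|\W|$ has all moments. Thus $D_N$ is bounded in every $L^q$ and tends to $0$ in probability, which proves \eqref{DN}.

\section{The extremes of the Brownian bridge}\label{laws}

All the laws we need are classical \cite{Kuiper,Dudley}, and all come from one formula: for $0<u<h$,
\begin{equation}\label{strip}
\Pr\big(0<u+\B(t)<h\ \text{for all }t\big)=\sum_{k\in\Z}\Big(\e^{-2k^2h^2}-\e^{-2(u+kh)^2}\Big).
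\end{equation}
We recall its proof by reflection. Let $T$ be the exit time of $u+\W$ from $(0,h)$. Let $F$ be continuous, odd and $2h$-periodic, hence odd about $h$ as well. Reflecting the path after $T$ shows that the event $T\le1$ contributes nothing to $\av{F(u+\W(1))}$. With $\gamma$ the standard normal density,
\begin{equation}
\av{F(u+\W(1))\,\mathbf 1_{T>1}}=\av{F(u+\W(1))}=\int_0^hF(v)\sum_{k\in\Z}\big[\gamma(v-u+2kh)-\gamma(v+u+2kh)\big]\dd v .
\end{equation}
So the series, divided by $\gamma(v-u)$, is the probability of $T>1$ given $\W(1)=v-u$. Under this conditioning $\W$ is a bridge plus a function bounded by $|v-u|$, and the series is continuous in $u$, $v$ and $h$. Letting $v\to u$ gives \eqref{strip}.

Letting $h\to\infty$ in \eqref{strip} gives $\Pr(b<u)=1-\e^{-2u^2}$, and $a$ has the same law by symmetry. Hence $\av{a^2}=\av{b^2}=\frac12$ and $\av\xi=2\av b=\sqrt{\pi/2}$.

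Taking $h=2u$ gives Kolmogorov's law. Its moments follow by integrating the tail term by term, the partial sums being dominated by $2\e^{-2u^2}$:
\begin{equation}\label{kolm}
\Pr(\norm{\B}_\infty\ge u)=2\sum_{k\ge1}(-1)^{k-1}\e^{-2k^2u^2},\qquad
\av{\norm{\B}_\infty}=\sqrt{\frac\pi2}\ln2,\qquad
\av{\norm{\B}_\infty^2}=\frac{\pi^2}{12}.
\end{equation}

Finally, integrate \eqref{strip} over $u\in(0,h)$. The event on the left is $b<u<h-a$, so the left-hand side becomes $\av{(h-\xi)_+}$. The second terms on the right combine into $\int_{\mathbb R}\e^{-2u^2}\dd u=\sqrt{\pi/2}=\av\xi$. Since $(h-\xi)_+=h-\xi+(\xi-h)_+$, we obtain
\begin{equation}
\av{(\xi-h)_+}=2h\sum_{k\ge1}\e^{-2k^2h^2}.
\end{equation}
Differentiating in $h$ gives Kuiper's law, and integrating over $h>0$ gives $\frac12\av{\xi^2}=\sum_{k\ge1}\frac1{2k^2}$. In summary,
\begin{equation}\label{kuiper}
\Pr(\xi<h)=\sum_{k\in\Z}(1-4k^2h^2)\,\e^{-2k^2h^2},\qquad\av\xi=\sqrt{\frac\pi2},\qquad\av{\xi^2}=\zeta(2).
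\end{equation}

\end{document}
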